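# A SHORT PROOF OF THE ERROR BOUNDS FOR CENTRAL AND DISTRIBUTED ADAPTIVE HUBER MATRIX REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang et al. (2025) bounded the Frobenius and nuclear norm errors of penalized Huber matrix regression when the noise has only a $(1+\delta)$-th moment. We give a short proof of these bounds. Two tangent lines bound the Huber loss from below by a positively homogeneous function minus a constant. One mean calculation and one exponential moment bound then control the objective on the whole parameter space. No restricted strong convexity, cone condition, localization or Talagrand inequality is needed. The same two lemmas give the distributed theorem under weaker conditions. We also show that the published statements need an upper limit on the penalty level, and we cover the correct range up to a constant factor.

**Key words and phrases:** Contraction principle, distributed estimation, heavy-tailed noise, Huber loss, nuclear norm.

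## 1. Introduction

Regression on matrix-valued covariates is usually made tractable by assuming a coefficient of low rank and penalizing its nuclear norm (Negahban and Wainwright, 2011). When the noise is heavy-tailed, the squared loss can be replaced by the loss of Huber (1964). Sun, Zhou and Fan (2020) showed how its threshold should grow with the sample size when the target is the conditional mean.

Wang et al. (2025) combined these ideas. Their Theorem 1 gives the Frobenius error rate $\sqrt r\{(p+q)\log n/n\}^{\delta/(1+\delta)}$ for a $p\times q$ coefficient of rank $r$, together with a nuclear norm bound. Their Theorem 3 treats data spread over several machines, using the surrogate loss of Jordan, Lee and Yang (2019). The analysis follows Negahban et al. (2012): bound the gradient at the truth, place the error in a cone, and prove restricted strong convexity (RSC). The Huber loss grows only linearly, so RSC can hold only in a ball, and the estimator must also be shown to lie in that ball.

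In this paper, we prove both theorems from a lower bound that itself grows linearly. Such a bound can hold everywhere. Its random part is positively homogeneous, so it need only be controlled on the unit ball of the nuclear norm. The probabilistic tools are symmetrization, contraction and a net for the operator norm.

Section 2 treats the central estimator and discusses earlier proofs. Section 3 treats the distributed estimator, and Section 4 comments on the scope of the argument. Complete proofs are in the Supplementary Material, which follows Section 4.

**Notations.** We write $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\mathbf A,\mathbf B\rangle=\mathrm{tr}(\mathbf A^\top\mathbf B)$. For a function of one observation, $P_n$ is its sample average and $P$ its expectation. The constants $c,C_1,C_2$ are fixed, whereas $C$ may vary. Unless stated otherwise, they depend only on $c_0$ and $c_l$ below.

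## 2. Regularized Adaptive Huber Matrix Regression

### 2.1. Model setting

We observe $n$ independent copies of $(\mathbf X,Y)$, where $Y=\langle\mathbf X,\mathbf\Theta_0\rangle+e$ and $\mathbf X,\mathbf\Theta_0\in\mathbb R^{p\times q}$. For $\tau>0$, let
$$\psi(y)=\mathrm{sign}(y)\min(|y|,\tau),\qquad \ell_\tau(y)=\int_0^y\psi(x)\,dx .$$
The empirical Huber loss is $L(\mathbf\Theta)=P_n\ell_\tau(Y-\langle\mathbf X,\mathbf\Theta\rangle)$. The central estimator $\widehat{\mathbf\Theta}$ is any minimizer of
$$F(\mathbf\Theta)=L(\mathbf\Theta)+\lambda\|\mathbf\Theta\|_*.$$

### 2.2. A lower bound by two tangents

Moving from $\mathbf\Theta_0$ to $\mathbf\Theta_0+\mathbf\Delta$ changes a residual from $e$ to $e-u$, where $u=\langle\mathbf X,\mathbf\Delta\rangle$. Fix $s>0$. We take the tangent of $\ell_\tau$ at $e-s$ when $u>0$, and at $e+s$ when $u<0$. This gives
$$\ell_\tau(e-u)-\ell_\tau(e)\ \ge\ \phi(e,u)-\frac{s^2}{2},\qquad \phi(e,u):=-u\,\psi(e-s\,\mathrm{sign}\,u).\tag{2.1}$$
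For the squared loss, (2.1) reduces to $u^2/2\ge s|u|-s^2/2$.

Once $s$ dominates the truncation bias, the mean of $\phi$ is at least of order $s\|\mathbf\Delta\|_F$. The penalty can decrease by at most a multiple of $\sqrt r\lambda\|\mathbf\Delta\|_F$. We therefore take $s$ to be a large multiple of $\sqrt r\lambda$.

### 2.3. Theoretical properties

The assumptions are those of Wang et al. (2025). In (A2) and (A3), $\mathbf B$ is any matrix with $\|\mathbf B\|_F=1$.

(A1) $\mathbf\Theta_0$ has rank $r\ge1$.

(A2) $\mathbb P(|\langle\mathbf X,\mathbf B\rangle|\ge t)\le2\exp(-t^2/c_0^2)$ for all $t>0$.

(A3) $0<c_l\le\mathbb E\langle\mathbf X,\mathbf B\rangle^2\le c_u$.

(A4) $\mathbb E(e\mid\mathbf X)=0$ and $\mathbb E(|e|^{1+\delta}\mid\mathbf X)\le\sigma_\delta$ almost surely, where $0<\delta\le1$.

Put $v_\delta=\sigma_\delta^{1/(1+\delta)}$ and $\beta=\sigma_\delta\tau^{-\delta}$. The latter measures the truncation bias.

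**Theorem 1.** *There are constants $c,C_1,C_2>0$ with the following property. Suppose that* (A1)–(A4) *hold, $d\ge p+q$, $n\ge C_1rd$, and*
$$C_1\Big(\beta+\frac{\tau d}{n}\Big)\le\lambda\le\frac{c\tau}{\sqrt r}.\tag{2.2}$$
*With probability at least $1-\exp(-d)$, every minimizer of $F$ satisfies*
$$\|\widehat{\mathbf\Theta}-\mathbf\Theta_0\|_F\le C_2\sqrt r\lambda,\qquad\|\widehat{\mathbf\Theta}-\mathbf\Theta_0\|_*\le C_2r\lambda.\tag{2.3}$$

To obtain the published form, take $\tau=av_\delta(n/d)^{1/(1+\delta)}$ with a constant $a\ge1$. Then
$$\beta\le\tau d/n=av_\delta(d/n)^{\delta/(1+\delta)}.$$
The lower limit in (2.2) thus holds for $\lambda\ge a'v_\delta(d/n)^{\delta/(1+\delta)}$, with any constant $a'\ge2C_1a$. At the smallest such $\lambda$ we have $\sqrt r\lambda/\tau=(a'/a)\sqrt r\,d/n$, so the upper limit follows from $n\ge Crd$, with $C$ depending also on $a'/a$.

The choice $d=(p+q)\log n$ gives Theorem 1 of Wang et al. (2025), with failure probability at most $n^{-(p+q)}$. The choice $d=p+q$ gives the logarithm-free version in their Remark 1.

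Their statement places no upper limit on $\lambda$. The next result shows that it remains true for all larger $\lambda$ when $\|\mathbf\Theta_0\|_F=O(\tau)$, but is false for unrestricted $\mathbf\Theta_0$. Hence the upper limit in (2.2) is necessary, apart from the value of $c$.

**Proposition 1.** *Suppose that* (A1)–(A4) *hold.*

(a) *Let $\tau\ge8\beta$, as is the case for the tuning above. If all hypotheses of Theorem 1 hold except the upper limit on $\lambda$, its conclusion holds with $C(1+\|\mathbf\Theta_0\|_F/\tau)$ in place of $C_2$.*

(b) *Fix $n$, $\tau$, the law of $(\mathbf X,e)$ and $\lambda\ge4\tau\sqrt{c_u/r}$. Let $\mathbf\Theta_0=M\mathbf J$, where $\mathbf J$ has $r$ nonzero singular values, all equal to one. With probability at least $1-1/n$, $\|\widehat{\mathbf\Theta}-\mathbf\Theta_0\|_F\to\infty$ as $M\to\infty$.*

### 2.4. Comparison with existing works

The rates in Theorem 1 are known. Besides Wang et al. (2025), Yu, Sun and Zhou (2024) studied this estimator under finite variance. Kang, Hsieh and Lee (2024, Thm. 4.1) obtained the Frobenius bound under a $(1+\delta)$-th moment, again from RSC and a gradient bound. The recent tensor theory of Song et al. (2026) also rests on local RSC. Verifying that property for a robust loss is a substantial step; see Loh (2017, Prop. 2).

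Table 1 compares our proof with that of Wang et al. (2025), as outlined in their Sections 2.3 and 3.2.

Table 1. Ingredients of the two proofs.

| Task | Wang et al. (2025) | This paper |
|---|---|---|
| Noise and curvature | Gradient bound (their Lemma 6) and local RSC (their Lemma 5) | Mean and deviation of one function, $\phi$ |
| Region of validity | A cone intersected with a ball | All matrices |
| Placing the error in that region | Required | Not required |
| Distributed correction | Covering of low-rank matrices (their Lemma 7) | The same deviation lemma |

Convexity has long been used to simplify such proofs. Van de Geer (2007) and Chinot, Lecué and Lerasle (2020) use it to avoid peeling, by moving the estimator into a neighborhood where a quadratic margin condition holds. Their bounds involve the global Lipschitz constant of the loss, which here is the diverging quantity $\tau$. In (2.1), convexity is applied to each residual separately, and the slopes keep the small second moment of the truncated noise.

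Several ingredients have earlier sources. Evaluating a monotone score on both sides of the truth is the classical argument for location estimators (Huber, 1964; Catoni, 2012). Lower bounds by symmetrization and contraction are the basis of the small-ball method (Mendelson, 2015). Linear growth of robust losses over low-rank matrices is used to analyze nonconvex algorithms by Li et al. (2020) and Shen et al. (2022). Our contribution is to use (2.1) to treat bias, noise and curvature in one global inequality. We know of no earlier proof of these bounds that does so.

## 3. Distributed Estimation

### 3.1. The surrogate loss

Now let $N=nm$ independent observations be split equally among $m$ machines. Let $P_n$ and $L_1$ be the average and the Huber loss on the first machine, and let $P_N$ and $L$ be those of the full sample. Given an initial value $\widehat{\mathbf\Theta}$, the distributed estimator $\widetilde{\mathbf\Theta}$ minimizes $\widetilde L(\mathbf\Theta)+\lambda\|\mathbf\Theta\|_*$, where
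$$\widetilde L(\mathbf\Theta)=L_1(\mathbf\Theta)-\langle\mathbf\Theta,\nabla L_1(\widehat{\mathbf\Theta})-\nabla L(\widehat{\mathbf\Theta})\rangle .$$
Luo, Sun and Zhou (2022) analyze the corresponding Huber procedure for vector covariates.

### 3.2. Error bounds for the distributed estimator

**Theorem 2.** *Suppose that* (A1)–(A4) *hold, $d\ge p+q$, $n\ge C_1rd$, $R>0$, and*
$$C_1\Big(\beta+\frac{\tau d}{N}+R\sqrt{\frac dn}\Big)\le\lambda\le\frac{c\tau}{\sqrt r}.\tag{3.1}$$
*With probability at least $1-4\exp(-d)$, the following holds simultaneously for all initial values with $\|\widehat{\mathbf\Theta}-\mathbf\Theta_0\|_*\le R$. A minimizer $\widetilde{\mathbf\Theta}$ exists, and every minimizer satisfies*
$$\|\widetilde{\mathbf\Theta}-\mathbf\Theta_0\|_F\le C_2\sqrt r\lambda,\qquad\|\widetilde{\mathbf\Theta}-\mathbf\Theta_0\|_*\le C_2r\lambda.$$

Wang et al. (2025) assume that the initial value has rank $O(r)$ and Frobenius error at most $a_n=o(1)$. We may then take $R$ of order $\sqrt r\,a_n$. Put $d=(p+q)\log n$ and $d_N=(p+q)\log N$, and use their threshold $\tau=av_\delta(N/d_N)^{1/(1+\delta)}$. The lower limit in (3.1) holds once $\lambda$ exceeds a constant multiple of
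$$a_n\sqrt{rd/n}+v_\delta(d_N/N)^{\delta/(1+\delta)}.$$

This gives their Theorem 3 under weaker conditions. Their additional term $a_nr^{3/2}d^2/n$ is absent, and $n\ge Cr^2d^2$ is relaxed to $n\ge Crd$. The initial value needs only a nuclear norm error bound, such as (2.3).

Under their sample size condition, their smallest admissible $\lambda$ meets the upper limit in (3.1) as soon as $a_n\le\tau$. Proposition 1(a) carries over to larger $\lambda$. The upper limit cannot be dropped in general, because $e=0$ and $\widehat{\mathbf\Theta}=\mathbf\Theta_0$ give $\widetilde L=L_1$, and then Proposition 1(b) applies.

## 4. Discussions

Both error bounds follow from linear growth of the objective beyond the scale $\sqrt r\lambda$, and two tangent lines are enough to establish that growth. We have not reproved the separate rank bounds in Theorems 2 and 4 of Wang et al. (2025), and our argument does not use them. Little about the Huber loss is used beyond a monotone, bounded, Lipschitz score with small bias. Smoothed Huber losses are therefore natural candidates for the same approach.

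## Supplementary Material

### S1. Standard facts

Write $Z=(\mathbf X,e)$. Let $\varepsilon_i$ be independent uniform signs, independent of the data, and let $\Phi:\mathbb R_+\to\mathbb R_+$ be convex and increasing. We quote three textbook results.

*Symmetrization* (van der Vaart and Wellner, 1996, Lem. 2.3.1). For a class of integrable functions $g$,
$$\mathbb E\Phi\Big(n\sup_g|(P_n-P)g|\Big)\le\mathbb E\Phi\Big(2\sup_g\Big|\sum_i\varepsilon_ig(Z_i)\Big|\Big).$$
Our classes depend continuously on a matrix, so the suprema are measurable.

*Contraction* (Ledoux and Talagrand, 1991, Thm. 4.12). For bounded $T\subset\mathbb R^n$ and 1-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$,
$$\mathbb E\Phi\Big(\frac12\sup_{x\in T}\Big|\sum_i\varepsilon_i\varphi_i(x_i)\Big|\Big)\le\mathbb E\Phi\Big(\sup_{x\in T}\Big|\sum_i\varepsilon_ix_i\Big|\Big).$$

*Net* (Vershynin, 2018, Secs. 4.2 and 4.4). There is a set $\mathcal N$ of at most $9^{p+q}$ matrices of unit Frobenius norm such that $\|\mathbf M\|_{op}\le2\max_{\mathbf B\in\mathcal N}\langle\mathbf M,\mathbf B\rangle$ for all $\mathbf M\in\mathbb R^{p\times q}$.

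Below, $\xi$ denotes $\langle\mathbf X,\mathbf B\rangle$ for an arbitrary $\mathbf B$ with $\|\mathbf B\|_F=1$. Integrating (A2) gives $\mathbb E\exp(\xi^2/K^2)\le2$ with $K^2=3c_0^2$, and hence $\mathbb E\xi^4\le2K^4$. Hölder's inequality $(\mathbb E\xi^2)^3\le(\mathbb E|\xi|)^2\,\mathbb E\xi^4$ then gives
$$\mathbb E|\xi|\ge\kappa:=c_l^{3/2}/(\sqrt2K^2).\tag{S.1}$$

We also use the familiar penalty inequality (Recht, Fazel and Parrilo, 2010; Negahban and Wainwright, 2011)
$$\|\mathbf\Theta_0+\mathbf\Delta\|_*-\|\mathbf\Theta_0\|_*\ge\|\mathbf\Delta\|_*-3\sqrt r\|\mathbf\Delta\|_F.\tag{S.2}$$
To check it, let $\mathbf\Pi_1$ and $\mathbf\Pi_2$ project onto the column and row spaces of $\mathbf\Theta_0$. Put $\mathbf\Delta''=(\mathbf I-\mathbf\Pi_1)\mathbf\Delta(\mathbf I-\mathbf\Pi_2)$ and $\mathbf\Delta'=\mathbf\Delta-\mathbf\Delta''$. Since $\|\mathbf\Theta_0+\mathbf\Delta''\|_*=\|\mathbf\Theta_0\|_*+\|\mathbf\Delta''\|_*$, the left side of (S.2) is at least $\|\mathbf\Delta\|_*-2\|\mathbf\Delta'\|_*$. Finally, $\mathbf\Delta'$ has rank at most $2r$ and $\|\mathbf\Delta'\|_F\le\|\mathbf\Delta\|_F$.

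### S2. Two lemmas

**Lemma 1.** *Inequality* (2.1) *holds for all real $e$ and $u$. If $4\beta\le s\le\tau/2$, then for all $\mathbf\Delta$,*
$$P\phi(e,\langle\mathbf X,\mathbf\Delta\rangle)\ge\frac{\kappa s}{2}\|\mathbf\Delta\|_F.$$

**Proof.** Put $y=e-s\,\mathrm{sign}\,u$. Since $\psi$ is nondecreasing and 1-Lipschitz,
$$\ell_\tau(e-u)\ge\ell_\tau(y)+\psi(y)(e-u-y),\qquad\ell_\tau(e)\le\ell_\tau(y)+\psi(y)(e-y)+\frac{s^2}2.$$
Subtracting gives (2.1). Next, $\phi(e,u)=s|u|-eu+u\{y-\psi(y)\}$, and
$$|y-\psi(y)|=(|y|-\tau)_+\le(|e|-\tau/2)_+\le2\tau^{-\delta}|e|^{1+\delta}.$$
For $u=\langle\mathbf X,\mathbf\Delta\rangle$, (A4) therefore gives $\mathbb E(\phi\mid\mathbf X)\ge(s-2\beta)|u|\ge s|u|/2$. Now apply (S.1). $\square$

**Lemma 2.** *Let $f(Z,\cdot)$ vanish at zero and be Lipschitz with constant $w=w(Z)$. Suppose that, for some $b,\nu>0$ and every $\xi$,*
$$\mathbb E\{(w\xi)^2\exp(w|\xi|/b)\}\le\nu^2.\tag{S.3}$$
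*For $d\ge p+q$ and $R>0$, with probability at least $1-\exp(-d)$,*
$$\sup_{\|\mathbf\Delta\|_*\le R}|(P_n-P)f(Z,\langle\mathbf X,\mathbf\Delta\rangle)|\le32R\Big(\nu\sqrt{\frac dn}+\frac{bd}{n}\Big).$$
*If $w\le b$ and $\mathbb E(w^2\mid\mathbf X)\le\nu_0^2$, then* (S.3) *holds with $\nu=C\nu_0$.*

**Proof.** Let $S$ be $n/R$ times the supremum, and define $t$ by $1/t=8(b+\nu\sqrt{n/d})$. Symmetrize, and then apply contraction conditionally on the data. Here $x_i=w_i\langle\mathbf X_i,\mathbf\Delta\rangle$ and $\varphi_i(x)=f(Z_i,x/w_i)$, with $\varphi_i=0$ if $w_i=0$. Duality of the nuclear and operator norms, followed by the net bound, gives
$$\mathbb E\exp(tS)\le\mathbb E\exp\Big(4t\Big\|\sum_i\varepsilon_iw_i\mathbf X_i\Big\|_{op}\Big)\le\sum_{\mathbf B\in\mathcal N}\big\{\mathbb E\cosh(8tw\langle\mathbf X,\mathbf B\rangle)\big\}^n.$$
We have $\cosh x\le1+x^2\exp(|x|)/2$ and $8t\le1/b$. So each expectation on the right is at most $1+32t^2\nu^2\le1+d/(2n)$, and
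$$\mathbb E\exp(tS)\le9^d\exp(d/2)\le\exp(3d).$$
Markov's inequality gives $S\le4d/t$ with the stated probability, which is the required bound. The last assertion follows by conditioning on $\mathbf X$, since $\mathbb E\{\xi^2\exp(|\xi|)\}\le C$. $\square$

### S3. Proof of Theorem 1

Set $c=\kappa/16$ and $s=8\sqrt r\lambda/\kappa$. For $C_1\ge\kappa/2$, (2.2) gives $4\beta\le s\le\tau/2$.

The function $\phi(e,\cdot)$ is linear on each half-line, with slopes bounded in absolute value by $w=|\psi(e)|+s\le2\tau$. Also $\mathbb E\{\psi(e)^2\mid\mathbf X\}\le\tau^{1-\delta}\sigma_\delta=\tau\beta$. Lemma 2 thus applies with $R=1$, $b=2\tau$ and $\nu_0=\sqrt{\tau\beta}+s$.

By positive homogeneity, its bound extends to all $\mathbf\Delta$. Using $2\sqrt{\beta\tau d/n}\le\beta+\tau d/n$, we obtain, with probability at least $1-\exp(-d)$,
$$|(P_n-P)\phi(e,\langle\mathbf X,\mathbf\Delta\rangle)|\le C\Big(\beta+\frac{\tau d}n+\lambda\sqrt{\frac{rd}n}\Big)\|\mathbf\Delta\|_*\le\frac\lambda2\|\mathbf\Delta\|_*,$$
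provided $C_1$ is large enough. On this event, Lemma 1 gives, for all $\mathbf\Delta$,
$$L(\mathbf\Theta_0+\mathbf\Delta)-L(\mathbf\Theta_0)\ge\frac{\kappa s}2\|\mathbf\Delta\|_F-\frac\lambda2\|\mathbf\Delta\|_*-\frac{s^2}2.\tag{S.4}$$
Add $\lambda$ times (S.2) and substitute the value of $s$:
$$F(\mathbf\Theta_0+\mathbf\Delta)-F(\mathbf\Theta_0)\ge\sqrt r\lambda\|\mathbf\Delta\|_F+\frac\lambda2\|\mathbf\Delta\|_*-\frac{32r\lambda^2}{\kappa^2}.\tag{S.5}$$
At a minimizer the left side is nonpositive. Both bounds in (2.3) follow, with $C_2=64/\kappa^2$. $\square$

### S4. Proof of Theorem 2

Keep $c$ and $s$ as above. Put $u=\langle\mathbf X,\mathbf\Delta\rangle$, $\mathbf A=\widehat{\mathbf\Theta}-\mathbf\Theta_0$ and $h_{\mathbf A}=\psi(e-\langle\mathbf X,\mathbf A\rangle)-\psi(e)$. By (2.1),
$$\begin{aligned}\widetilde L(\mathbf\Theta_0+\mathbf\Delta)-\widetilde L(\mathbf\Theta_0)&\ge P_n\phi-s^2/2+(P_n-P_N)[\{\psi(e)+h_{\mathbf A}\}u]\\&=P\phi-s^2/2+I_1-I_2+I_3,\end{aligned}$$
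where
$$I_1=(P_n-P)\{\phi+\psi(e)u\},\quad I_2=(P_N-P)\{\psi(e)u\},\quad I_3=(P_n-P_N)(h_{\mathbf A}u).$$
We bound each term by Lemma 2, using $d\le n\le N$.

The functions in $I_1$ and $I_2$ are positively homogeneous in $u$. For $I_1$, take $w=b=\nu_0=s$. For $I_2$, take $w=|\psi(e)|$, $b=\tau$ and $\nu_0=\sqrt{\tau\beta}$. Outside an event of probability $2\exp(-d)$, for all $\mathbf\Delta$,
$$|I_1|+|I_2|\le C\Big(s\sqrt{\frac dn}+\beta+\frac{\tau d}N\Big)\|\mathbf\Delta\|_*.$$

For $I_3$, we take the supremum in Lemma 2 over $\mathbf A$. Fix $\mathbf B\in\mathcal N$ and let
$$f(Z,x)=\{\psi(e-x)-\psi(e)\}\langle\mathbf X,\mathbf B\rangle,\qquad w=|\langle\mathbf X,\mathbf B\rangle|.$$
Since $w|\xi|\le(w^2+\xi^2)/2$, we have $\mathbb E\exp(w|\xi|/K^2)\le2$. Hence (S.3) holds with $b=2K^2$ and $\nu=4K^2$. Apply Lemma 2 with $4d$ in place of $d$, and take a union bound over $\mathcal N$. Outside an event of probability $9^d\exp(-4d)\le\exp(-d)$,
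$$\sup_{\|\mathbf A\|_*\le R}\|(P_n-P)(h_{\mathbf A}\mathbf X)\|_{op}\le CR\sqrt{d/n}.$$
The same statement holds for $P_N$. Together they give $|I_3|\le CR\sqrt{d/n}\,\|\mathbf\Delta\|_*$.

For $C_1$ large enough, (3.1) and $n\ge C_1rd$ now give $|I_1|+|I_2|+|I_3|\le\lambda\|\mathbf\Delta\|_*/2$. This holds for all $\mathbf\Delta$ and all $\|\mathbf A\|_*\le R$, with probability at least $1-4\exp(-d)$. By Lemma 1, (S.4) and (S.5) then hold with $\widetilde L$ in place of $L$. The penalized surrogate is continuous and, by (S.5), coercive. It therefore has a minimizer, and the bounds follow as before. $\square$

### S5. Proof of Proposition 1

(a) Suppose that $\lambda>c\tau/\sqrt r$, and take $s=\tau/2$. Then $4\beta\le s\le8\sqrt r\lambda/\kappa$, so the derivation of (S.4) is unchanged. Replace (S.2) by
$$\|\mathbf\Theta_0+\mathbf\Delta\|_*-\|\mathbf\Theta_0\|_*\ge\|\mathbf\Delta\|_*-2\sqrt r\|\mathbf\Theta_0\|_F.$$
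The error $\mathbf\Delta$ of a minimizer then satisfies
$$\frac{\kappa\tau}4\|\mathbf\Delta\|_F+\frac\lambda2\|\mathbf\Delta\|_*\le\frac{\tau^2}8+2\sqrt r\lambda\|\mathbf\Theta_0\|_F\le C\tau\sqrt r\lambda\Big(1+\frac{\|\mathbf\Theta_0\|_F}\tau\Big).$$
Both bounds follow, since $\tau<\sqrt r\lambda/c$. The same argument applies to $\widetilde L$.

(b) By Chebyshev's inequality, $P_n|\langle\mathbf X,\mathbf J\rangle|\le2\sqrt{c_ur}$ with probability at least $1-1/n$. This event does not depend on $M$. Since $\lambda\|\widehat{\mathbf\Theta}\|_*\le F(\mathbf 0)\le\tau P_n|Y|$, on this event
$$\|\widehat{\mathbf\Theta}\|_*\le\frac{Mr}2+\frac\tau\lambda P_n|e|.$$
Consequently,
$$\sqrt r\|\widehat{\mathbf\Theta}-\mathbf\Theta_0\|_F\ge\langle\mathbf J,\mathbf\Theta_0-\widehat{\mathbf\Theta}\rangle\ge Mr-\|\widehat{\mathbf\Theta}\|_*\ge\frac{Mr}2-\frac\tau\lambda P_n|e|,$$
which tends to infinity with $M$. $\square$
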